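# Limits of Approximation in Experimental Design Networks with Multi-Sample Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimental design network allocates bandwidth to data streams so as to maximize the expected D-optimal utility of its learners. For Gaussian sources, multicast transmissions and Poisson arrivals, Li et al. gave a Frank-Wolfe algorithm with approximation factor $1-1/e$. We study how far this factor can be raised. We first construct instances of their model on which it is tight for their algorithm. We then let each packet carry $b$ samples, where their model has $b=1$. Packet arrivals remain Poisson, and the objective remains DR-submodular. For every $b\ge2$, it is NP-hard to beat the factor $0.948$, and as $b$ grows it is NP-hard to beat $1-1/e+O(\log\log b/\log b)$. Conversely, a modified projected gradient method attains $1-1/e+\Omega(b^{-5})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor $1-1/e$ is therefore the best one valid for all packet sizes, although it is optimal for no fixed size. We claim no hardness for single-sample packets.

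**Index Terms:** Experimental design, multicast, batch arrivals, DR-submodularity, hardness of approximation.

## I. Introduction

In the experimental design networks of Liu et al. [2], sources stream labeled samples to learners that perform Bayesian linear regression. The network chooses the rates of these streams, subject to link capacities. Li et al. [1] extended the model to Gaussian sources and multicast transmissions. They showed that the expected utility is monotone and continuous DR-submodular, and derived centralized and distributed Frank-Wolfe algorithms with factor $1-1/e$.

Neither work proves a lower bound, and the usual one does not transfer. Maximum coverage is hard to approximate beyond $1-1/e$ [5], but a coverage function becomes concave when its sets are sampled by Poisson processes [8]. Encoding coverage directly in a network thus produces a convex program.

We obtain hardness from a simple feature of real traffic: a sensor may place several readings in one packet. A packet from a Gaussian source then reveals a subspace of features, and multicast lets different learners extract different subspaces from the same stream. Our **contributions** are the following.

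- **A tight example.** For every packet size, including the single-sample model of [1], the factor $1-1/e$ is tight for the Frank-Wolfe variant. This holds for all stepsizes and tie-breaking rules (Thm. 1).
- **Hardness.** If a fixed positive fraction of packets carry at least two samples, then approximation within some constant factor is NP-hard. If all packets do, the constant is $0.948$. If all packets carry $b$ samples, it is $1-1/e+O(\log\log b/\log b)$ (Thm. 2).
- **A better algorithm.** If packets carry at most $b$ samples, the factor $1-1/e+\Omega(b^{-5})$ is attainable (Thm. 3). The hidden constant is very small. The result shows that the excess over $1-1/e$ in our hardness bound cannot be removed.

The reduction rests on a tensor-product family of subspaces. Packets from one class of this family are almost never redundant, while packets from different classes overlap like independent random sets. The algorithmic result shows that packets of bounded size cannot reproduce this behavior exactly.

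Sec. II reviews related work, and Sec. III defines the problem. Secs. IV–VI present the three results, and Sec. VII concludes. Proofs are in the appendices.

## II. Related Work

**Experimental Design.** The best published guarantee that we know for experimental design networks is $1-1/e$ [1], [2], and we know of no published hardness result for them. Ohsaka [7] proved constant-factor hardness for maximizing a log-determinant over subsets. There the optimizer picks the set, while here it picks only the rates of a random set.

**Poisson Sampling.** Dughmi, Roughgarden and Yan [8] proved that Poisson sampling makes sums of matroid rank functions concave. Dughmi and Vondrák [9] used products of concave functions to limit such randomized rounding in the value oracle model. Our gadget realizes a function of this product form with Gaussian packets. Kireeva and Mourrat [12] showed that Poisson-sampled mutual information can fail to be concave for non-Gaussian channels. They also identified a positive semidefinite kernel for Gaussian channels at low signal-to-noise ratio, and we use a kernel of the same kind in Lem. 4.

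**Hardness of Submodular Maximization.** Our reduction starts from Feige's multi-prover label cover problem [5], in the form stated by Barman, Fawzi and Fermé [6]. It compares a concentrated solution with its symmetrization, an idea due to Vondrák [10] and turned into computational hardness by Dobzinski and Vondrák [11].

**Algorithms.** The Frank-Wolfe variant is the continuous greedy method [3], [4], and Thm. 1 adapts the classical geometric example for greedy coverage. Thm. 3 builds on non-oblivious search [13] and on the boosted gradient of Zhang et al. [14], which attain $1-1/e$. The new ingredient is Lem. 3. Improvements for bounded curvature [15] do not apply, because the marginal value of a packet can be arbitrarily close to zero.

## III. Problem Formulation

We use the model of [1], with one added parameter for the packet size.

**Network.** A directed graph has link capacities $\mu^e\ge0$. We treat each source-type pair of [1] as a separate source $s$, with generation rate $\lambda_s$. It has a given path $p_{s,\ell}$ to each learner $\ell$ of its type, on which it sends packets at rate $\lambda_s^\ell\ge0$. The feasible set $\mathcal D$ is defined by the multicast constraints

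$$
\sum_s\ \max_{\ell:\,e\in p_{s,\ell}}\lambda_s^\ell\le\mu^e,\qquad \max_\ell\lambda_s^\ell\le\lambda_s .
$$

Let $\lambda_{\mathrm{MAX}}=\max_{\lambda\in\mathcal D}\|\lambda\|_1$. All our constructions have a single type.

**Sources and Learners.** A sample from $s$ has a feature vector $x\sim N(0,\Sigma_s)$ in $\mathbb R^d$. Its label is a linear function of $x$ plus Gaussian noise of variance $\sigma_s^2$. Learner $\ell$ has a Gaussian prior with covariance $\Sigma_0^\ell$ and collects data for time $T$.

**Assumption 1.** *For each $\lambda\in\mathcal D$, packets reach learner $\ell$ according to independent Poisson processes of rates $\lambda_s^\ell$. Packet sizes are independent copies of a random variable $B\in\{1,\dots,b\}$, and all samples are drawn independently.*

The case $B\equiv1$ is Asm. 1 of [1].

**Objective.** At learner $\ell$, represent a packet by the matrix $z$ whose rows are $x^\top(\Sigma_0^\ell)^{1/2}/\sigma_s$, one per sample. We identify a collection $A$ of packets with the matrix that stacks them, and set

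$$
H(A)=\log\det(\mathrm{Id}+A^\top A).
$$

This is the amount by which $A$ lowers the log-determinant of the error covariance. If $A^\ell$ is the collection received by $\ell$, the problem is

$$
\mathrm{OPT}=\max_{\lambda\in\mathcal D}U(\lambda),\qquad U(\lambda)=\sum_\ell\mathbb E\,H(A^\ell).
$$

For $B\equiv1$, this is the problem of [1], with the sign convention of its proofs.

**Information Identities.** With unions taken as multisets, define

$$
\begin{aligned}
H(A\mid W)&=H(A\cup W)-H(W),\\
I(A;A'\mid W)&=H(A\mid W)-H(A\mid W\cup A'),\\
C(A_1,\dots,A_k\mid W)&=\textstyle\sum_aH(A_a\mid W)-H(\bigcup_aA_a\mid W).
\end{aligned}
$$

Let $\beta\sim N(0,\mathrm{Id})$, and let $y_A$ be $A\beta$ plus independent standard Gaussian noise. Write $\mathsf{MI}$ for twice the Shannon mutual information. Since $\det\operatorname{cov}(y_A)=e^{H(A)}$, we have

$$
H(A\mid W)=\mathsf{MI}(\beta;y_A\mid y_W),\qquad I(A;A'\mid W)=\mathsf{MI}(y_A;y_{A'}\mid y_W).
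$$

Likewise, $C$ is twice the conditional total correlation of $y_{A_1},\dots,y_{A_k}$. All three quantities are therefore nonnegative. Conditioning on $W$ is the same as replacing each packet $z$ by $z(\mathrm{Id}+W^\top W)^{-1/2}$.

Differentiating the Poisson probabilities, as in [1, Thm. 1], gives

$$
\frac{\partial U}{\partial\lambda_s^\ell}=T\,\mathbb E\,H(z\mid A^\ell),\qquad
\frac{\partial^2U}{\partial\lambda_s^\ell\,\partial\lambda_{s'}^\ell}=-T^2\,\mathbb E\,I(z;z'\mid A^\ell),\tag{1}
$$

where $z,z'$ are fresh independent packets from $s,s'$. So $U$ is monotone and continuous DR-submodular for every law of $B$. In particular, it is concave along nonnegative directions.

Finally, let $A$ be a random matrix with a fixed number of columns and $\mathbb E\|A\|_F^2<\infty$. For $\Lambda\ge1$,

$$
H(\sqrt\Lambda A)\le\operatorname{rank}(A)\log\Lambda+\|A\|_F^2,\qquad
\lim_{\Lambda\to\infty}\frac{\mathbb E\,H(\sqrt\Lambda A)}{\log\Lambda}=\mathbb E\operatorname{rank}(A).\tag{2}
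$$

The inequality follows from $\log(1+\Lambda u)\le\log\Lambda+u$, and the limit from dominated convergence.

**Approximation.** An *$\alpha$-approximation* is a randomized algorithm that, given $\epsilon>0$, returns $\lambda\in\mathcal D$ with $\mathbb E\,U(\lambda)\ge\alpha\,\mathrm{OPT}-\epsilon$. Its expected running time must be polynomial in the input size, $b$, $\lambda_{\mathrm{MAX}}T$ and $1/\epsilon$. As in [1], we allow an additive error and ignore numerical rounding.

The problem is *$\alpha$-hard* if it is NP-hard to distinguish $\mathrm{OPT}\ge\Theta$ from $\mathrm{OPT}\le\alpha\Theta$, for a given $\Theta\ge1$, on instances with polynomially bounded $\lambda_{\mathrm{MAX}}T$. Since $U$ can be estimated by sampling, an approximation with any factor above $\alpha$ would then imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## IV. The Frank-Wolfe Variant

The algorithm of [1] starts at $\lambda=0$. In each iteration, it finds $v\in\mathcal D$ maximizing the inner product with the estimated gradient, and adds $\gamma v$ to $\lambda$. The stepsizes $\gamma$ sum to one.

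**Theorem 1.** *For every $b\ge1$ and $\epsilon>0$, there is an instance with $B\equiv b$ on which this algorithm returns utility at most $(1-1/e+\epsilon)\,\mathrm{OPT}$, for all stepsizes and tie-breaking rules. This holds with exact gradients, and with any positive estimates of the partial derivatives whose errors are below an instance-dependent tolerance.*

The proof is in App. A. The learners form a grid. The optimum serves its rows, while the algorithm serves its columns one at a time. A weak background stream removes the remaining marginal value of the served columns, which would otherwise draw the algorithm to the rows.

## V. Hardness of Approximation

**Theorem 2.** *Fix a law for $B$ with bounded support and rational probabilities. The problem is $\alpha$-hard in each of the following cases:*

*(a) $p=\mathbf P[B\ge2]>0$, and $\alpha=1-p^4/250$;*

*(b) $B\ge2$ always, and $\alpha=0.948$;*

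*(c) $B\ge q^{2q-2}$ always, for an integer $q\ge3$, and $\alpha=1-1/e+1/q$.*

*The hard instances have positive definite covariances, a common noise variance, and a tree topology in which each path has only one link that can be saturated.*

The proof is in App. B. It combines the two lemmas below.

### A. Tensor Gadget

Fix integers $q,r\ge2$ and let $D=r^q$. Let $\mathbf u_i=(1,i,\dots,i^{r-1})$, so that any $r$ of these vectors are linearly independent. For a *class* $c\in[q]$ and an index $i\ge1$, define

$$
V_{c,i}=\mathbb R^r\otimes\cdots\otimes\operatorname{span}(\mathbf u_i)\otimes\cdots\otimes\mathbb R^r\subset\mathbb R^D,
$$

with $\mathbf u_i$ in position $c$. A packet of *kind* $(c,i)$ consists of $B$ independent standard Gaussian vectors in $V_{c,i}$. For $q=r=2$, these subspaces are planes in $\mathbb R^4$. Two distinct planes of the same class are complementary, and two planes of different classes share a line.

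For finitely supported rates $\xi=(\xi_{c,i})$, draw independent $\mathrm{Poisson}(\xi_{c,i})$ numbers of packets of each kind. Let $R(\xi)$ be the expected dimension of their span. For a total rate $\mu>0$, we compare two quantities:

- $R_{\mathrm{pure}}(\mu)$ is the limit inferior of $R(\xi)$ as $M\to\infty$, when $\xi$ spreads $\mu$ evenly over the first $M$ kinds of one class.
- $R_{\mathrm{mix}}(\mu)$ is the supremum of $R(\xi)$ when each class has total rate at most $\mu/q$.

Let $\psi(\mu)=\mathbb E(1-N/r)_+$ for $N\sim\mathrm{Poisson}(\mu)$.

**Lemma 1.** *If $B\ge r^{q-1}$ always, then*

$$
R_{\mathrm{pure}}(\mu)=D\,(1-\psi(\mu)),\qquad R_{\mathrm{mix}}(\mu)\le D\,(1-\psi(\mu/q)^q).
$$

*If $q=r=2$ and $p=\mathbf P[B\ge2]$, then*

$$
R_{\mathrm{pure}}(\mu)\ge(1+p)\mu-\mu^3,\qquad R_{\mathrm{mix}}(\mu)\le(1+p)\mu-(1-e^{-p\mu/2})^2 .
$$

For large $q$ and $\mu=r\gg q$, one class spans almost everything, while the mixture spans only about a $1-1/e$ fraction.

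### B. Reduction

**Lemma 2.** *Fix the law of $B$, integers $q,r\ge2$ and a rational $\mu>0$. The problem is $\alpha$-hard for every $\alpha>R_{\mathrm{mix}}(\mu)/R_{\mathrm{pure}}(\mu)$, on instances of the form stated in Thm. 2.*

Each learner in the reduction hashes the labels of one constraint to classes. A satisfying labeling delivers a single class to every learner. If no labeling is good, every allocation delivers a nearly uniform mixture to most learners.

## VI. Boosted Gradient Ascent

### A. Algorithm Overview

Let $\eta=10^{-11}b^{-5}$, and consider the vector field

$$
F(\lambda)=\int_0^1e^{t-1}\nabla U(t\lambda)\,dt+\eta\,\nabla U(\lambda).
$$

The integral is the boosted gradient of [14]. We obtain an unbiased estimate $\widehat F$ by drawing $t$ uniformly from $[0,1]$ and using one sample of each expectation in (1). Starting from $\lambda(0)=0$, the algorithm iterates

$$
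\lambda(j+1)=\Pi_{\mathcal D}\big(\lambda(j)+\gamma\widehat F(\lambda(j))\big),\tag{3}
$$

where $\Pi_{\mathcal D}$ is the Euclidean projection. It returns a uniformly random iterate among the first $K$.

**Theorem 3.** *If $B\le b$ always, then (3), with suitable $K$ and $\gamma$, is a $(1-1/e+2\cdot10^{-12}b^{-5})$-approximation.*

The proof is in App. D. Each learner can compute its own coordinates of $\widehat F$, so only the projection couples the nodes, as in the projected method of [1]. We do not analyze a distributed implementation.

### B. Slack Bound

Fix nonnegative rate vectors $\lambda$ and $\lambda^*$. Let $k=64b$, and define

$$
\phi(t)=U(t\lambda),\qquad S(t)=k\big[U(t\lambda+\lambda^*/k)-\phi(t)\big]+\phi(t)-U(\lambda^*).
$$

Concavity along nonnegative directions gives

$$
\langle\nabla U(t\lambda),\lambda^*\rangle\ge U(\lambda^*)-\phi(t)+S(t).\tag{4}
$$

The standard $1-1/e$ analysis uses (4) with $S$ replaced by zero. The next lemma shows that the slack $S$ can be negligible only if $\lambda$ has little marginal value.

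**Lemma 3.** *If $B\le b$ always, then $S\ge0$ and*

$$
\phi'(1)\le\tfrac14\phi(1)+4\cdot10^{10}\,b^5\int_{1/2}^1S(t)\,dt .
$$

The proof is in App. C. Informally, zero slack means that the packets delivered by $\lambda^*$ explain those delivered by $\lambda$ with no redundancy. A single packet has at most $b$ dimensions, so Poisson fluctuations sometimes cause it to be explained more than once.

Let $\alpha(b)$ be the supremum of the attainable factors when $B\equiv b$.

**Corollary 1.** *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $1-1/e<\alpha(b)\le0.948$ for every $b\ge2$. Moreover, as $b\to\infty$,*

$$
\Omega(b^{-5})\le\alpha(b)-\Big(1-\frac1e\Big)\le O\Big(\frac{\log\log b}{\log b}\Big).
$$

This follows from Thms. 2 and 3. For the last bound, take $q=\lfloor\log b/(2\log\log b)\rfloor$, which satisfies $q^{2q}\le b$ for large $b$.

## VII. Conclusion

The factor $1-1/e$ is tight for the Frank-Wolfe variant in the model of [1]. Once packets may carry several samples, it is also the best factor valid for all packet sizes, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not determined $\alpha(b)$ for any fixed $b\ge2$, and our bounds on its convergence rate are far apart. Closing this gap requires either subspace families of much smaller dimension or a stronger algorithmic analysis.

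## Appendix A: Proof of Theorem 1

**Instance.** Fix an integer $k\ge5$, and set

$$
J=k^2,\qquad\rho=1-\frac1{k-3},\qquad w_j=\rho^{j-1},\qquad\zeta=\frac1{4k^2}.
$$

Fix $\delta>0$ smaller than both $(w_{J-1}-w_J)/2$ and $w_J/(J+k)$.

The learners are the cells $(i,j)\in[k]\times[J]$. There is one source per row and one per column, and all of them cross a shared link of capacity 1. Beyond it, each of these sources has its own relay node with a link to every learner. That link has capacity 1 if the learner is in the source's row or column, and capacity 0 otherwise. A background source has a direct link of capacity $1/k^2$ to every learner. All other capacities and all generation rates are 1.

Let $d=bn$ and $T=kn$. All features are $N(0,\mathrm{Id})$, all noise variances are 1, and learner $(i,j)$ has prior covariance $\Lambda^{w_j}\mathrm{Id}$. We choose $n$ and $\Lambda$ below.

**Derivatives.** Define the *load* $L\le k+1$ of a learner as $k$ times its total incoming rate. The learner receives $N\sim\mathrm{Poisson}(nL)$ packets. Let $\Delta_m$ be the expected gain from packet $m+1$ at a learner in column $j$. By (2), as $\Lambda\to\infty$,

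$$
\frac{\Delta_m}{b\log\Lambda}\to w_j\mathbf 1[m<n].
$$

The convergence is uniform in $m$, because $\Delta_m$ is nonnegative and nonincreasing in $m$. Hence, uniformly in $L$,

$$
\frac{\partial U/\partial\lambda_s^\ell}{Tb\log\Lambda}\to w_j\mathbf P[N<n],\qquad
\frac{\mathbb E\,H(A^\ell)}{d\log\Lambda}\to w_j\,\mathbb E\min(N/n,1).
$$

Call a learner *open* if $L<1-\zeta$, and *closed* if $L\ge1+\zeta$. Take $n$ large, then $\Lambda$ large, and the estimation tolerance small. The normalized derivative used by the algorithm is then always at most $w_j+\delta$. It is at least $w_j-\delta$ if the learner is open, and at most $\delta$ if it is closed.

Define the *score* of a row or column source as the sum of these derivatives over its row or column. All derivatives are positive. So each direction $v$ saturates the background links and divides the shared link among sources of maximum score. Each such source sends at one rate to its whole row or column.

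**No row source is used.** Suppose this holds so far, and let $t$ be the sum of the past stepsizes. If column source $j$ has accumulated rate $x_j$, then $\sum_jx_j=t\le1$, and all learners of column $j$ have load $kx_j+t/k$. A column that is not open has $x_j\ge1/(2k)$. Since $2k<J$, some column is open. Let $j_0$ be the first one.

By the choice of $\delta$, a column source is never used in an iteration that starts with an earlier column open. Consider a column $j\le j_0-2$. The rate $x_{j_0-1}\ge1/(2k)$ was accumulated in iterations that started after column $j$ had ceased to be open. Their stepsizes sum to at least $1/(2k)$, so the background added at least $2\zeta$ to the load of column $j$ during them. Thus column $j$ is closed.

Every row source therefore has score at most

$$
\sum_{j\ge j_0-1}w_j+J\delta\le\big(\rho^{-1}+k-3\big)w_{j_0}+J\delta\le(k-1)w_{j_0}+J\delta<k(w_{j_0}-\delta).
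$$

Column source $j_0$ has score at least $k(w_{j_0}-\delta)$, which completes the induction.

**Utilities.** At termination, $\sum_jkx_j\le k$, and $\mathbb E\min(N/n,1)\le\min(kx_j,1)+1/k$ in column $j$. In units of $kd\log\Lambda$, the output has utility at most

$$
\sum_{j\le k}w_j+\frac1k\sum_{j\le J}w_j+o(1).
$$

Giving rate $1/k$ to every row source is feasible and gives every learner load 1. Its utility is $(1-o(1))\sum_{j\le J}w_j$. Here $o(1)$ vanishes as $\Lambda\to\infty$ and then $n\to\infty$. The ratio is at most

$$
\frac{1-\rho^k}{1-\rho^J}+\frac1k+o(1).
$$

The sum of the first two terms tends to $1-1/e$ as $k\to\infty$. ∎

## Appendix B: Proof of Theorem 2

*Proof of Lemma 1.* Suppose $B\ge r^{q-1}=\dim V_{c,i}$. Then a packet almost surely spans its subspace. If $n_c$ distinct kinds of class $c$ arrive, the orthogonal complement of the total span is the tensor product of the complements in the $q$ factors. Its dimension is

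$$
\prod_c(r-n_c)_+ .
$$

In the pure case, the probability of a repeated kind vanishes as $M\to\infty$, which gives $R_{\mathrm{pure}}$. In the mixed case, $n_c$ is at most the number of packets of class $c$. These numbers are independent Poisson variables of mean at most $\mu/q$, which gives the bound on $R_{\mathrm{mix}}$.

Now let $q=r=2$, with $B$ arbitrary. A packet spans $\min(B,2)$ dimensions, and this has mean $1+p$. Dimensions add for two packets of the same class and distinct kinds. So, for $N\sim\mathrm{Poisson}(\mu)$,

$$
R_{\mathrm{pure}}(\mu)\ge(1+p)\,\mathbb E[N\mathbf 1_{N\le2}]=(1+p)\,\mu\,\mathbf P[N\le1]\ge(1+p)\mu-\mu^3 .
$$

For $R_{\mathrm{mix}}$, monotonicity lets us assume that both classes have rate $\mu/2$. With probability $(1-e^{-p\mu/2})^2$, each class supplies a packet of size at least two. These two packets span planes that share a line. On this event, the total dimension is at least one less than the sum of the packets' dimensions. ∎

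We use the following form of label cover.

**Fact** ([6, Prop. 3.2], following [5]). *For every integer $k\ge2$ and every $\delta>0$, there is a constant $m'$ with the following property. Given a $k$-uniform hypergraph $(\mathcal N,\mathcal F)$ and maps $\pi_{f,v}:[m]\to[m']$ for $v\in f\in\mathcal F$, it is NP-hard to distinguish between these cases.*

- *YES: some labeling $a:\mathcal N\to[m]$ makes the $k$ values $\pi_{f,v}(a(v))$, $v\in f$, equal in every hyperedge $f$.*
- *NO: for every labeling, at most a $\delta$ fraction of the hyperedges have two equal values.*

*Proof of Lemma 2.* Fix a small $\epsilon>0$. Choose $k$ and $\delta$ so that $D\mu\sqrt{q(1/k+\delta)}\le\epsilon$, and take an instance as in the Fact. The constants $M$ and $\Lambda$ are chosen below.

**Network.** The sources are the triples $(v,a,i)\in\mathcal N\times[m]\times[M]$. The learners are the pairs $(f,\chi)$, where $f\in\mathcal F$ and $\chi:[m']\to[q]$. Let $\mathcal L$ be the set of learners. It has polynomial size because $m'$ is constant.

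All sources with the same $v$ attach to one gateway, which has a link of capacity $\mu/k$ to a central hub. The hub has a link to each learner. All other capacities and all generation rates equal $\mu|\mathcal N|$, so they never bind. We set $T=1$.

**Features.** The feature space is a direct sum of copies of $\mathbb R^D$, one per learner. A learner's prior covariance is the orthogonal projection onto its own copy. The covariance of source $(v,a,i)$ is block diagonal. If $v\in f$, its block for learner $(f,\chi)$ is the orthogonal projection onto $V_{c,i}$, where

$$
c=\chi(\pi_{f,v}(a)).
$$

If $v\notin f$, the block is zero. Every noise variance is $1/\Lambda$. Thus, for $v\in f$, the learner sees a packet from this source as $\sqrt\Lambda$ times a packet of kind $(c,i)$. We remove the singularity of these covariances at the end.

**YES case.** Let $a(\cdot)$ be a satisfying labeling. Send at rate $\mu/(kM)$ on all paths of each source $(v,a(v),i)$, and at rate zero elsewhere. By multicast, each gateway link carries $\mu/k$, so this is feasible.

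Every learner receives the first $M$ kinds of a single class, each at rate $\mu/M$. By the definition of $R_{\mathrm{pure}}$ and by (2), for large constants $M$ and then $\Lambda$,

$$
\mathrm{OPT}\ge|\mathcal L|\,(R_{\mathrm{pure}}(\mu)-\epsilon)\log\Lambda .
$$

**NO case.** Take any feasible allocation, and let $\bar\lambda_s=\max_\ell\lambda_s^\ell$. The gateway constraint says that $\sum_{a,i}\bar\lambda_{(v,a,i)}\le\mu/k$ for each $v$. By monotonicity, we may assume that equality holds and that every learner receives rate $\bar\lambda_s$ from $s$.

Label the vertices independently, giving $v$ the label $a$ with probability $(k/\mu)\sum_i\bar\lambda_{(v,a,i)}$. For each hyperedge, define a distribution on $[m']$ by

$$
\omega_f(j)=\frac1k\sum_{v\in f}\mathbf P[\pi_{f,v}(a(v))=j].
$$

Expanding the square over pairs of vertices gives

$$
\|\omega_f\|_2^2\le\frac1k+\mathbf P[f\text{ has two equal values}].
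$$

So the average of $\|\omega_f\|_2^2$ over hyperedges is at most $1/k+\delta$.

Learner $(f,\chi)$ receives class $c$ at total rate $\xi_c=\mu\,\omega_f(\chi^{-1}(c))$. For uniformly random $\chi$, this rate has mean $\mu/q$ and variance at most $\mu^2\|\omega_f\|_2^2/q$. By Cauchy–Schwarz, the average over learners of $\sum_c(\xi_c-\mu/q)_+$ is at most $\mu\sqrt{q(1/k+\delta)}$.

One packet adds at most $D$ dimensions, so adding total rate $\Delta$ raises $R$ by at most $D\Delta$. The average expected rank is therefore at most $R_{\mathrm{mix}}(\mu)+\epsilon$. At each learner, the unscaled packets have total expected squared Frobenius norm at most $\mu bD$. By (2), if $\log\Lambda\ge\mu bD/\epsilon$, then

$$
\mathrm{OPT}\le|\mathcal L|\,(R_{\mathrm{mix}}(\mu)+2\epsilon)\log\Lambda .
$$

**Positive definiteness.** Add $\nu\,\mathrm{Id}$, with $0<\nu\le1$, to every prior and source covariance. This moves each square root by at most $\sqrt\nu$ in operator norm. A packet row has the form $\sqrt\Lambda\,g^\top\Sigma_s^{1/2}(\Sigma_0^\ell)^{1/2}$ with $g\sim N(0,\mathrm{Id})$, so it moves by at most $3\sqrt{\Lambda\nu d}$ in expected norm.

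The gradient of $H$ is $2A(\mathrm{Id}+A^\top A)^{-1}$, which has operator norm at most 1. So $H$ is 1-Lipschitz in each row. Consequently, $U$ changes by at most $3\sqrt{\Lambda\nu d}\,b\,\lambda_{\mathrm{MAX}}$ throughout $\mathcal D$. An inverse-polynomial $\nu$ makes this at most $\epsilon$. Taking $\epsilon$ small enough proves the lemma. ∎

*Proof of Theorem 2.* We bound $R_{\mathrm{mix}}/R_{\mathrm{pure}}$ by Lem. 1 and apply Lem. 2.

(a) Take $q=r=2$ and $\mu=p^2/20$. Then $(1-e^{-p\mu/2})^2\ge0.24\,p^2\mu^2$ and $\mu^3=0.05\,p^2\mu^2$. Since $(1+p)\mu\le2\mu$, the ratio is at most

$$
1-\frac{0.19\,p^2\mu^2}{2\mu}<1-\frac{p^4}{250}.
$$

(b) Take $q=r=2$, so that $\psi(\mu)=e^{-\mu}(1+\mu/2)$. For $\mu=5/4$, the ratio is at most

$$
\frac{e^\mu-(1+\mu/4)^2}{e^\mu-(1+\mu/2)}=0.9476\ldots<0.948 .
$$

(c) Take $r=\mu=q^2$. For $N\sim\mathrm{Poisson}(r)$, we have $\psi(r)=\mathbb E|N-r|/(2r)\le1/(2q)$. Jensen's inequality gives $\psi(r/q)\ge1-1/q$. Since $(1-1/q)^{q-1}\ge1/e$, the ratio is at most

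$$
\frac{1-1/e+1/(eq)}{1-1/(2q)}<1-\frac1e+\frac1q .\qquad∎
$$

## Appendix C: Proof of Lemma 3

We need three auxiliary lemmas. For a collection $A$, let

$$
P_A=A^\top(\mathrm{Id}+AA^\top)^{-1}A,\qquad\tilde y_A=(\mathrm{Id}+AA^\top)^{-1/2}y_A .
$$

The vector $\tilde y_A$ is standard Gaussian, and $\operatorname{cov}(\beta\mid y_A)=\mathrm{Id}-P_A$.

**Lemma 4.** *For any collections $A$ and $A'$,*

$$
\operatorname{tr}(P_AP_{A'})\le I(A;A')\le\big(1+I(A;A')\big)\operatorname{tr}(P_AP_{A'}).
$$

*Proof.* We have

$$
\operatorname{cov}(\tilde y_A\mid y_{A'})=\mathrm{Id}-(\mathrm{Id}+AA^\top)^{-1/2}AP_{A'}A^\top(\mathrm{Id}+AA^\top)^{-1/2}.
$$

Write the eigenvalues of this matrix as $e^{-u_j}$, with $u_j\ge0$. Then

$$
I(A;A')=\sum_ju_j,\qquad\operatorname{tr}(P_AP_{A'})=\sum_j(1-e^{-u_j}).
$$

The claim follows from $u/(1+u)\le1-e^{-u}\le u$. ∎

Given numbers $h\ge0$ and $J_1,\dots,J_k\in[0,h]$, set $\theta=h/(16b)$ and

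$$
g=\max\Big\{0,\ \ \sum_aJ_a-h,\ \ \frac12\sum_a\min(J_a,\theta)-b(\theta+1)\Big\}.\tag{5}
$$

For a packet $z$ and collections $X_1,\dots,X_k$, let $g(z)$ be this value with $h=H(z)$ and $J_a=I(z;X_a)$. The next lemma shows that $g(z)$ certifies redundancy among the $X_a$, and that these certificates add up over nearly independent packets.

**Lemma 5.** *If every packet of a collection $Z$ has at most $b$ rows, then*

$$
\sum_{z\in Z}g(z)\le C(X_1,\dots,X_k)+k\Big(\sum_{z\in Z}H(z)-H(Z)\Big).
$$

*Proof.* For each $z$, we first construct a noisy function $y_z'$ of $y_z$ such that

$$
g(z)\le\sum_a\mathsf{MI}(y_z';y_{X_a})-\mathsf{MI}(y_z';\beta).\tag{6}
$$

If the maximum in (5) is its first term, take $y_z'=0$. If it is the second, take $y_z'=y_z$. Otherwise, let $y_z'$ be $\tilde y_z$ plus independent $N(0,e^{-\theta}\mathrm{Id})$ noise. In this last case,

$$
\mathsf{MI}(y_z';\beta)\le\mathsf{MI}(y_z';\tilde y_z)\le b\log(1+e^\theta)\le b(\theta+1).
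$$

With $u_j$ as in the proof of Lem. 4 for the pair $(z,X_a)$,

$$
\mathsf{MI}(y_z';y_{X_a})=\sum_j\log\frac{1+e^{-\theta}}{e^{-u_j}+e^{-\theta}} .
$$

Each summand is concave and increasing in $u_j$. It vanishes at $u_j=0$, and at $u_j=\theta$ it equals $\log((1+e^\theta)/2)\ge\theta/2$. So the sum is at least $\frac12\sum_j\min(u_j,\theta)\ge\frac12\min(J_a,\theta)$. This proves (6).

Let $\mathsf{TC}$ denote twice the total correlation, which is the relative entropy of a joint law from the product of its marginals. Conditional total correlation is nonnegative, so

$$
\sum_j\mathsf{MI}(Y_j;Y)\le\mathsf{MI}(Y_1,\dots,Y_n;Y)+\mathsf{TC}(Y_1,\dots,Y_n).\tag{7}
$$

Let $y'=(y_z')_{z\in Z}$ and $X=\bigcup_aX_a$. Apply (7) to the family $y'$, once for each $a$, and then to the family $(y_{X_a})_a$. This gives

$$
\sum_{a,z}\mathsf{MI}(y_z';y_{X_a})\le\mathsf{MI}(y';y_X)+C(X_1,\dots,X_k)+k\,\mathsf{TC}(y').
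$$

By data processing, $\mathsf{TC}(y')\le\sum_zH(z)-H(Z)$. By conditional independence given $\beta$,

$$
\mathsf{MI}(y';y_X)\le\mathsf{MI}(y';\beta)\le\sum_z\mathsf{MI}(y_z';\beta).
$$

Summing (6) over $z$ completes the proof. ∎

**Lemma 6.** *Let $k=64b$ and $h\ge32b$. Let $J_1,\dots,J_k$ be i.i.d. in $[0,h]$, and set $m=k\,\mathbb EJ_1$. Then*

$$
\frac h{85b}\le h-m+2\,\mathbb Eg .
$$

*Proof.* Since $\mathbb Eg\ge(m-h)_+$, it suffices to prove

$$
\mathbb Eg+(h-m)_+\ge\frac h{85b}.\tag{8}
$$

This is immediate if $m\le3h/4$ or $m\ge2h$, so assume $3h/4<m<2h$.

If $k\,\mathbb E\min(J_1,\theta)\ge h/4$, the third term of (5) gives $\mathbb Eg\ge h/8-h/16-b\ge h/32$, and (8) follows.

Otherwise, $k\,\mathbb E(J_1-\theta)_+>h/2$. Since $J_1^2\ge4\theta(J_1-\theta)_+$, we get $k\,\mathbb EJ_1^2\ge h^2/(8b)$. So the variance $v=k\,\mathbb EJ_1^2-m^2/k$ of $Q=\sum_aJ_a$ satisfies

$$
\frac{h^2}{16b}\le v\le hm\le2h^2 .
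$$

The fourth central moment of $Q$ is at most $h^2v+3v^2\le7h^2v$. Hölder's inequality gives

$$
\mathbb E(Q-m)_+=\tfrac12\mathbb E|Q-m|\ge\frac{v^{3/2}}{2\sqrt{7h^2v}}\ge\frac h{32\sqrt7\,b}\ge\frac h{85b}.
$$

Finally, $(Q-m)_+\le(Q-h)_++(h-m)_+\le g+(h-m)_+$, which proves (8). ∎

*Proof of Lemma 3.* Both claims are additive over learners, so fix one learner. Let $\kappa$ be the intensity measure of the packets it receives under $\lambda$, and let $W_t$ be a Poisson collection with intensity $t\kappa$. Let $X_1,\dots,X_k$ be independent copies of the collection received under $\lambda^*/k$, independent of $W_t$. Their union $X$ is distributed as the collection received under $\lambda^*$. By the definition of $S$,

$$
S(t)=\mathbb E\,C(X_1,\dots,X_k\mid W_t)+\mathbb E\,H(W_t\mid X)\ge\mathbb E\,C(X_1,\dots,X_k\mid W_t)\ge0 .\tag{9}
$$

From now on, $h$, $J_a$, $g(z)$ and the matrices $P$ are computed after conditioning on $W_t$, as described in Sec. III. Thus $h=H(z\mid W_t)$ and $J_a=I(z;X_a\mid W_t)$. Given $z$ and $W_t$, the $J_a$ are i.i.d. in $[0,h]$. Let $m$ be $k$ times their conditional mean. Differentiating as in (1),

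$$
\phi'(t)=\mathbb E\!\int h\,d\kappa,\qquad
S'(t)=\mathbb E\!\int(h-m)\,d\kappa,\qquad
-\phi''(t)=\mathbb E\!\iint I(z;z'\mid W_t)\,d\kappa\,d\kappa .
$$

**A differential inequality.** If $h\ge32b$, Lem. 6 applies. If $h<32b$, Lem. 4 gives $m\le33bk\,\mathbb E_X\operatorname{tr}(P_zP_{X_1})$, where $\mathbb E_X$ averages over $X_1,\dots,X_k$. In both cases,

$$
\frac h{85b}\le h-m+2\,\mathbb E_Xg(z)+33bk\,\mathbb E_X\operatorname{tr}(P_zP_{X_1}).
$$

Define $\mathcal G(t)=\mathbb E\int g(z)\,d\kappa$ and $\mathcal T(t)=\mathbb E\int\operatorname{tr}(P_zP_{X_1})\,d\kappa$. Integrating over $z$ and $W_t$ yields

$$
\frac{\phi'(t)}{85b}\le S'(t)+2\mathcal G(t)+33bk\,\mathcal T(t).\tag{10}
$$

**Bounding $\mathcal G$.** For $\tau>0$, apply Lem. 5, conditioned on $W_t$, to an independent Poisson collection $Z$ of intensity $\tau\kappa$. Taking expectations and using (9),

$$
\tau\mathcal G(t)\le S(t)+k\big[\tau\phi'(t)-\phi(t+\tau)+\phi(t)\big].
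$$

By concavity of $\phi$,

$$
\mathcal G(t)\le S(t)/\tau+k\,[\phi'(t)-\phi'(t+\tau)].\tag{11}
$$

**Bounding $\mathcal T$.** Let $\bar Q=\int P_z\,d\kappa$ and $\bar P=\mathbb E_XP_{X_1}$, both functions of $W_t$. By Lem. 4,

$$
\mathbb E\|\bar Q\|_F^2\le-\phi''(t),\qquad
\mathbb E\|\bar P\|_F^2=\mathbb E\operatorname{tr}(P_{X_1}P_{X_2})\le\mathbb E\,I(X_1;X_2\mid W_t).
$$

The chain rule gives $C(X_1,\dots,X_k\mid W_t)\ge\sum_{a\ge2}I(X_a;X_1\mid W_t)$. So the last expectation is at most $S(t)/(k-1)$, by (9). Since $\mathcal T(t)=\mathbb E\operatorname{tr}(\bar Q\bar P)$, Cauchy–Schwarz gives

$$
\mathcal T(t)\le\sqrt{-\phi''(t)\,S(t)/(k-1)} .\tag{12}
$$

**Integration.** Let $\bar S=\int_{1/2}^1S(t)\,dt$. Because $\phi$ is concave and nondecreasing with $\phi(0)=0$, we have $\phi'(1/2)\le2\phi(1)$. Hence

$$
\int_{1/2}^1[\phi'(t)-\phi'(t+\tau)]\,dt\le2\tau\phi(1),\qquad\int_{1/2}^1-\phi''(t)\,dt\le2\phi(1).
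$$

Multiply (10) by $1-t\le1/2$ and integrate over $[1/2,1]$. The left side is at least $\phi'(1)/(680b)$. Integration by parts and $S\ge0$ give $\int_{1/2}^1(1-t)S'(t)\,dt\le\bar S$. Using (11), (12), Cauchy–Schwarz and $k=64b$, we obtain

$$
\frac{\phi'(1)}{680b}\le\Big(1+\frac1\tau\Big)\bar S+128b\tau\,\phi(1)+190\,b^{3/2}\sqrt{\phi(1)\bar S}.
$$

Take $\tau=10^{-6}b^{-2}$ and multiply by $680b$. The first term on the right is then at most $7\cdot10^8b^3\bar S$, and the second is at most $\phi(1)/8$. By the AM–GM inequality, the third is at most $\phi(1)/8+3.4\cdot10^{10}b^5\bar S$. Adding these bounds proves the lemma. ∎

## Appendix D: Proof of Theorem 3

Let $\lambda^*$ be optimal and let $\lambda\in\mathcal D$. We have $\langle\nabla U(t\lambda),\lambda\rangle=\phi'(t)$ and $\int_0^1e^{t-1}(\phi+\phi')\,dt=\phi(1)$. So (4) and $S\ge0$ give

$$
\langle F(\lambda),\lambda^*-\lambda\rangle\ge\Big(1-\frac1e\Big)\mathrm{OPT}-\phi(1)+e^{-1/2}\bar S+\eta\,\big[\mathrm{OPT}-\phi(1)-\phi'(1)\big].
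$$

By Lem. 3 and the choice of $\eta$, we have $\eta\phi'(1)\le\eta\phi(1)/4+0.4\,\bar S$. Since $0.4<e^{-1/2}$,

$$
\langle F(\lambda),\lambda^*-\lambda\rangle\ge\Big(1-\frac1e+\eta\Big)\mathrm{OPT}-\Big(1+\frac{5\eta}4\Big)U(\lambda).\tag{13}
$$

A sampled partial derivative in (1) lies between $0$ and $TH(z)\le Tb\log(1+\|z\|_F^2)$. Hence $\mathbb E\|\widehat F\|_2^2\le G^2$ throughout $\mathcal D$, for some $G$ with $G/T$ polynomial in $b$ and the input size.

We finish with the standard regret argument [16]. Projection does not increase the distance to $\lambda^*$, so

$$
\|\lambda(j+1)-\lambda^*\|_2^2\le\|\lambda(j)-\lambda^*\|_2^2-2\gamma\langle\widehat F(\lambda(j)),\lambda^*-\lambda(j)\rangle+\gamma^2\|\widehat F(\lambda(j))\|_2^2 .
$$

Set $\gamma=\lambda_{\mathrm{MAX}}/(G\sqrt K)$, take expectations, and sum over $j<K$. This gives

$$
\frac1K\sum_{j<K}\mathbb E\,\langle F(\lambda(j)),\lambda^*-\lambda(j)\rangle\le\frac{\lambda_{\mathrm{MAX}}G}{\sqrt K}.
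$$

For $K\ge(\lambda_{\mathrm{MAX}}G/\epsilon)^2$, it follows from (13) that the output has expected utility at least

$$
\frac{1-1/e+\eta}{1+5\eta/4}\,\mathrm{OPT}-\epsilon\ge\Big(1-\frac1e+\frac\eta5\Big)\mathrm{OPT}-\epsilon .
$$

Each iteration samples $O(\lambda_{\mathrm{MAX}}T)$ packets in expectation, plus two per path. It also solves one convex quadratic program, with an auxiliary variable for each maximum in the definition of $\mathcal D$. The expected running time is therefore polynomial in the required parameters. ∎
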